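# PIVOT: Online Optimization with Sparse Gradients Needs Exactly $s+1$ Feasible Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study zeroth-order online convex optimization with $s$-sparse gradients when every sampled point must satisfy the constraints. Compressive methods such as CONGO obtain dimension-free regret by perturbing the control in arbitrary directions, which equality constraints forbid. We determine the dimension-free minimax regret for every number $k$ of feasible samples per round. It is $\Theta(\sqrt T)$ for $k\ge s+1$ and $\Theta(T)$ for $k\le s$, with absolute constants. The last sample is also worth a polynomial factor in the dimension: with $s$ samples, the regret can exceed $d^{1/23}\sqrt T$ for all large $d$, where the exponent does not depend on $s$. The threshold is caused by feasibility, since we show that two samples suffice when they may leave the constraint set. Our algorithm recovers a random projection of the gradient and reweights it into a nearly unbiased estimate. It fixes its perturbations in advance, while our lower bounds allow adaptive perturbations and exact function values.

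## 1 Introduction

In online convex optimization (OCO), a controller repeatedly chooses a point in a constraint set $\mathcal K\subset\mathbb R^d$ and pays an unknown convex cost. In many resource allocation problems the cost can only be sampled, and its gradient is supported on a few bottlenecks. Carleton et al. (2025) introduced the CONGO framework for this setting. They showed that $O(s\log(d/s)+\log T)$ samples per round give regret $O(\sqrt T)$, with no dependence on $d$.

Their model lets samples fall outside $\mathcal K$. If $\mathcal K$ has interior, a slight shrinking of $\mathcal K$ removes the need for this permission. If $\mathcal K$ is subject to equality constraints, a Gaussian perturbation is infeasible at every scale. Since taking a sample means running the system at the sampled point, we ask: *how many feasible samples per round does dimension-free regret require?*

**Related Work on Sample-Efficient Gradient Estimation:** Without sparsity, $d+1$ samples give $O(\sqrt T)$ regret (Agarwal et al., 2010), and two samples give order $\sqrt{dT}$ (Duchi et al., 2015). For a fixed objective with sparse gradients, ZORO uses $O(s\log(d/s))$ samples per estimate (Cai et al., 2022), and GraCe uses $O(s\log\log(d/s))$ adaptive samples (Qiu and Tong, 2024). With exact arithmetic, $s+1$ Gaussian measurements identify a fixed $s$-sparse vector and $s$ do not (Baron et al., 2009). One more sample is needed as a baseline, so this approach costs $s+2$ samples. We know of no earlier lower bound on the price of feasible sampling under sparsity. Appendix A gives the sources of the techniques we use.

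**Our Contributions – PIVOT:**

1. On every constraint set, $s+1$ feasible samples per round give regret at most $5RL_f\sqrt T$. Here $R$ bounds the radius and $L_f$ is the Lipschitz constant. This is the number of samples that finite differences would use if the support were known and there were no constraints.
2. With $s$ feasible samples, no sublinear dimension-free bound exists. Moreover, in every large dimension $d$, some constraint set forces regret $d^{1/23}RL_f\sqrt T$ for all $T\ge d^2$.
3. In the model of Carleton et al., two samples give regret at most $(s+1)RL_f\sqrt T$.

## 2 Problem formulation

*System model:* An adversary fixes functions $f_1,\dots,f_T:\mathbb R^d\to\mathbb R$. In round $t$, the controller chooses $x_t\in\mathcal K$, pays $f_t(x_t)$, and obtains the exact values of $f_t$ at $k$ points. Each point may depend on all earlier answers. As in CONGO, observing $f_t(x_t)$ counts as a sample. A sample is *feasible* if its point lies in $\mathcal K$.

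*Assumptions:* We adopt those of Carleton et al. Norms are Euclidean, and $1\le s\le d$.

**Assumption 1 (Constraint set).** $\mathcal K$ is convex, compact, and contained in the ball of radius $R$ about the origin.

**Assumption 2 (Functions).** Each $f_t$ is convex, $L_f$-Lipschitz and $L$-smooth. For every $x\in\mathcal K$, the gradient $\nabla f_t(x)$ has at most $s$ nonzero entries.

*Performance metric:*

**Definition 1 (Minimax regret).** Let
$$\mathcal R_k(T;\mathcal K)=\inf\ \sup_{f_1,\dots,f_T}\ \mathbb E\Big[\sum_{t=1}^T f_t(x_t)-\min_{x\in\mathcal K}\sum_{t=1}^T f_t(x)\Big],$$
where the infimum is over randomized controllers that take $k$ feasible samples per round.

Outside theorem statements we rescale so that $R=L_f=1$. We write $\mathbb R^S$ for the vectors supported on $S$.

## 3 Motivating example

Suppose that resources for $d$ queues are available only in $n$ kinds of bundle. One bundle might, for example, reserve capacity along an entire route. Buying amounts $u\in\mathbb R^n$ produces the allocation $x=Mu$, so every feasible perturbation lies in the range of $M$.

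The latency may respond to only $s$ queues, but the operator cannot adjust the queues separately. For generic $M$, a nonzero feasible perturbation leaves at most $n-1$ queues unchanged. When $n\ll d$, it will typically disturb all the bottlenecks at once. Working in the variable $u$ does not help, because the gradient $M^\top\nabla f_t$ is dense. The constraint sets in our lower bounds have the form $\{Mu:\|u\|\le1\}$.

## 4 PIVOT framework and algorithms

Let $V$ be the subspace of permitted perturbations, and let $n=\dim V\ge1$. For feasible sampling, $V=\operatorname{span}(\mathcal K-\mathcal K)$. If samples may leave $\mathcal K$, we take $V=\mathbb R^d$. Each round uses $m+1$ samples and has four steps.

**(i) Measurement Matrix Generation:** Let $P_0$ be the orthogonal projection onto $V$. For $j=0,\dots,n-1$, choose a *pivot* $i\in\{1,\dots,d\}$ with probability $\|P_je_i\|^2/(n-j)$, and set
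$$q_{j+1}=\frac{P_je_i}{\|P_je_i\|},\qquad P_{j+1}=P_j-q_{j+1}q_{j+1}^\top .$$
Thus $P_j$ projects onto the vectors of $V$ that vanish at the first $j$ pivots. The measurement matrix is
$$A=G\Lambda,\qquad \Lambda=\sum_{j=1}^n\mu^j q_jq_j^\top. \tag{1}$$
Here $G$ is an $m\times d$ standard Gaussian matrix, and $\mu$ is a large random scale specified in Appendix B.2. The rows $a_i$ of $A$ lie in $V$.

**(ii) Measurement Procedure:** Compute $y_i=(f_t(x_t+\delta a_i)-f_t(x_t))/\delta$. By smoothness, this is within $L\delta\|a_i\|^2/2$ of $\langle a_i,\nabla f_t(x_t)\rangle$.

**(iii) Partial Recovery and Reweighting:** For $g\in\mathbb R^d$, define
$$\tau(g)=\min\{j:\ g\in\ker P_j+\mathbb R^S\text{ for some }|S|\le m-1\},$$
$$\pi_j(g)=\Pr\big(\tau(g)\le j+1\mid\text{the first $j$ pivots}\big).$$
The separated scales in (1) let us recover $\tau$ and, approximately, the projections $P_jg$ for $j\ge\tau-1$. A *reweighting rule* is a map
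$$\Phi(g)=\sum_{j=\max(\tau-1,0)}^{n}\omega_jP_jg$$
whose weights depend only on $j$, $\tau(g)$ and, if $\tau\ge1$, $\pi_{\tau-1}(g)$. The decoder finds a vector $g'$ that fits $y$ and has the smallest value of $\tau$. It returns $\hat g=\Phi(g')$. The precise search set is given in Appendix B.2.

**(iv) Gradient Descent Update:** Take a projected step on $\mathcal K'=(1-\varepsilon)\mathcal K+\varepsilon x_0$, where $x_0$ lies in the relative interior of $\mathcal K$.

### 4.1 Construction of PIVOT variants

**PIVOT-F** takes $V=\operatorname{span}(\mathcal K-\mathcal K)$ and $m=s$. With $H=\lceil n/2\rceil$, its rule is
$$\Phi(g)=\frac1H\sum_{j=0}^{H-1}\frac n{n-j}\cdot\frac{\mathbf 1\{\tau(g)\le j+1\}}{\pi_j(g)}\,P_jg. \tag{2}$$
A term whose indicator vanishes is zero. This is a reweighting rule because $\pi_j=1$ for $j\ge\tau$.

**PIVOT-2** takes $V=\mathbb R^d$ and $m=1$. Let
$$\chi(u)=\sum_{j=0}^{s-1}(2j+1)\operatorname{Leg}_j(1-2u),$$
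where $\operatorname{Leg}_j$ is the $j$th Legendre polynomial. Let $\bar\chi_j$ be the expectation of $\chi$ at the $j$th largest of $d$ independent uniform variables on $[0,1]$. The rule is $\Phi(g)=\bar\chi_\tau P_{\tau-1}g$, with $\Phi(0)=0$.

**Lemma 1.** *For every $s$-sparse $g$, both rules satisfy*
$$\mathbb E\,\Phi(g)=P_0g,\qquad \mathbb E\|\Phi(g)\|^2\le\gamma^2\|g\|^2, \tag{3}$$
*with $\gamma=4$ for PIVOT-F and $\gamma=s$ for PIVOT-2.*

> **Algorithm 1: PIVOT**
>
> Set $\varepsilon=1/(7\sqrt T)$ and $\eta=1/((\gamma+\varepsilon)\sqrt T)$. Let $x_1$ be the point of $\mathcal K'$ nearest the origin. For $t=1,\dots,T$:
>
> 1. Draw fresh pivots and a fresh matrix $A$.
> 2. Sample $f_t$ at $x_t,x_t+\delta a_1,\dots,x_t+\delta a_m$, and form $y$.
> 3. Decode $y$ to obtain $\hat g_t$.
> 4. Let $x_{t+1}$ be the projection of $x_t-\eta\hat g_t$ onto $\mathcal K'$.

## 5 Theoretical results

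We give the upper bounds first and then the lower bounds. The proofs are in Appendix B. The next lemma shows that $m$ measurements implement any reweighting rule to arbitrary accuracy.

**Lemma 2.** *Fix $V,s,m$, a reweighting rule $\Phi$, and $\varepsilon\in(0,1]$. There are a bounded random $m\times d$ matrix $A$ with rows in $V$ and a decoder with the following property. For every $s$-sparse $g$ with $\|g\|\le1$, and any measurements with $\|y-Ag\|\le1/2$,*
$$\mathbb E\|\hat g-\Phi(g^\circ)\|^2\le\varepsilon^2 .$$
*Here $g^\circ$ is a random $s$-sparse vector, independent of the pivots, with $\|g^\circ\|\le1$ and $\|g^\circ-g\|\le\varepsilon$.*

**Theorem 1.** *Under Assumptions 1 and 2, if $\Phi$ satisfies (3) and $\delta$ is small enough, Algorithm 1 has expected regret at most $(\gamma+1)RL_f\sqrt T$. In particular:*

- *PIVOT-F takes $s+1$ feasible samples per round and has regret at most $5RL_f\sqrt T$.*
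- *PIVOT-2 takes two samples per round and has regret at most $(s+1)RL_f\sqrt T$. Its samples are feasible if $\mathcal K$ has nonempty interior.*

One sample fewer than PIVOT-F uses rules out every nontrivial dimension-free guarantee.

**Theorem 2.** *For all $s,T\ge1$, there are a dimension $d$ and a set $\mathcal K\subset\mathbb R^d$ satisfying Assumption 1 such that*
$$\mathcal R_s(T;\mathcal K)\ge RL_fT/5 .$$

Regret never exceeds $2RL_fT$. Linear costs with random signs on an interval force regret $\Omega(RL_f\sqrt T)$ even with full information. Theorems 1 and 2 therefore settle the dimension-free problem.

**Corollary 1.** *For all $k,s,T\ge1$, with absolute constants,*
$$\sup_{d,\,\mathcal K}\mathcal R_k(T;\mathcal K)=\begin{cases}\Theta(RL_fT),&k\le s,\\ \Theta(RL_f\sqrt T),&k\ge s+1.\end{cases}$$

The dimension in Theorem 2 grows very quickly with $T$. That theorem alone would leave room for regret $\sqrt T\operatorname{polylog}d$ with $s$ samples. The next result excludes this.

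**Theorem 3.** *For every $s\ge2$ and all $d\ge d_0(s)$, there is a set $\mathcal K\subset\mathbb R^d$ satisfying Assumption 1 such that*
$$\mathcal R_s(T;\mathcal K)\ge d^{1/23}RL_f\sqrt T\qquad\text{for all }T\ge d^2 .$$

Both lower bounds use affine costs. One gradient entry carries the signal, and the other $s-1$ are random decoys. Feasible perturbations can seldom avoid the decoys, so the decoys mask all $s-1$ available differences. In Theorem 3 the signal is also weaker than the decoys, which keeps an adaptive search from gaining an initial advantage.

## 6 Conclusion and limitations

The number of samples needed for dimension-free regret depends on where they may be taken. Two suffice if any nearby point can be sampled. If samples must be feasible, exactly $s+1$ are needed in the worst case over constraint sets.

**Limitations:** The upper bounds are information-theoretic. They use exhaustive decoding, exact evaluations, and an extremely small $\delta$ that depends on $\mathcal K$, $s$, $L$ and $T$. We make no claim of practical efficiency. The exponent $1/23$ is not optimized, and the exact dependence on $d$ for $k\le s$ remains open.

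## Appendix A. Related works

***Restricted sensing:*** Feasible samples measure a vector that is sparse in the redundant dictionary $\{P_0e_i\}$, a setting studied by Rauhut et al. (2008). Davenport et al. (2016) consider restricted sets of sensing vectors under noise. Both works aim at recovery, whereas regret requires only a nearly unbiased estimate.

***Ingredients of the algorithm:*** The pivot process is the sampler of Hough et al. (2006) for projection determinantal processes. It is also randomly pivoted Cholesky applied to a projection (Chen et al., 2025), and identity (4) below is standard there. The weights $1/\pi_j$ follow Horvitz and Thompson (1952). PIVOT-2 selects a support element as in min-wise sampling (Broder et al., 2000). The descent analysis is that of Zinkevich (2003), with the shrinking device of Flaxman et al. (2005).

***Ingredients of the lower bounds:*** That all vectors of a random subspace are spread out goes back to Kashin (1977). Indyk et al. (2011) showed that adaptive measurements can rapidly isolate a large entry, and Price and Woodruff (2013) bounded this progress under dense Gaussian noise. Our proof of Theorem 2 follows their idea of limiting progress one measurement at a time. Kunsch et al. (2024) hide a spike from $m$ nonadaptive measurements using noise on $2m$ coordinates. We need exactly $m$ decoys and must allow adaptivity. Theorem 3 concludes with Assouad's method, which Duchi et al. (2015) also use for zeroth-order lower bounds.

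## Appendix B. Proofs

### B.1 Proof of Lemma 1

**PIVOT-F.** Given the first $j$ pivots,
$$\mathbb E\,q_{j+1}q_{j+1}^\top=\frac1{n-j}\sum_iP_je_ie_i^\top P_j=\frac{P_j}{n-j}.$$
By induction,
$$\mathbb EP_j=(1-j/n)P_0. \tag{4}$$

Suppose that $\tau(g)>j$, which implies $P_jg\ne0$. If the next pivot $i$ belongs to $\operatorname{supp}g$, then $e_i\in\ker P_{j+1}$. At most $s-1$ support elements remain, so $\tau(g)=j+1$. By Cauchy–Schwarz,
$$\pi_j(g)\ge\frac{\sum_{i\in\operatorname{supp}g}\|P_je_i\|^2}{n-j}\ge\frac{\|P_jg\|^2}{(n-j)\|g\|^2}>0. \tag{5}$$
If $\tau(g)\le j$, then $\pi_j=1$. In both cases $\mathbf 1\{\tau\le j+1\}/\pi_j$ has conditional mean one. Together with (4), this gives $\mathbb E\Phi(g)=P_0g$.

We have $n/(n-j)\le2$ for $j<H$. The terms of (2) with $j\ge\tau$ therefore sum to a vector of norm at most $2\|g\|$. At most one other term is present, the one with $j=\tau-1$. By (5), its second moment is
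$$\frac1{H^2}\sum_{j<H}\frac{n^2}{(n-j)^2}\,\mathbb E\Big[\mathbf 1\{\tau>j\}\frac{\|P_jg\|^2}{\pi_j}\Big]\le\frac{\|g\|^2}{H^2}\sum_{j<H}\frac{n^2}{n-j}\le4\|g\|^2 .$$
Minkowski's inequality gives $\gamma=4$.

**PIVOT-2.** The pivots form a uniform permutation. Generate it by sorting independent uniform labels $U_1,\dots,U_d$ in decreasing order. For $g\ne0$, we have $P_{\tau-1}g=g_ie_i$, where $i$ is the support element with the smallest label. The sorted labels are independent of the permutation. Hence $\Phi(g)$ is the conditional expectation of $\chi(U_i)g_ie_i$ given the permutation.

Legendre orthogonality gives $\int_0^1\chi p=p(0)$ for every polynomial $p$ of degree less than $s$. In particular, $\int_0^1\chi^2=\chi(0)=s^2$. Thus, for each coordinate $i$,
$$\mathbb E\,\Phi(g)_i=g_i\int_0^1\chi(u)(1-u)^{|\operatorname{supp}g|-1}du=g_i .$$
By Jensen's inequality, $\mathbb E\|\Phi(g)\|^2\le\sum_ig_i^2\int_0^1\chi^2=s^2\|g\|^2$. ∎

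### B.2 Proof of Lemma 2

**Construction.** Let $\mathcal E$ be the finite family of subspaces $\ker P_j+\mathbb R^S$, taken over all pivot sequences, all $j$, and all $|S|\le m-1$. Call $g$ *$\kappa$-regular* if $\|g\|\le1$ and, for every $E\in\mathcal E$, either $g\in E$ or $\operatorname{dist}(g,E)\ge\kappa$.

Let $\mathcal F$ consist of all intersections of an $s$-dimensional coordinate subspace with zero or more members of $\mathcal E$. There is $c_0\in(0,1]$ such that
$$\operatorname{dist}(x,E)\ge c_0\operatorname{dist}(x,E\cap F)\qquad(E\in\mathcal E,\ F\in\mathcal F,\ x\in F). \tag{6}$$
Indeed, the two distances are seminorms on $F$ with the same kernel, and there are finitely many pairs $(E,F)$.

The weights of $\Phi$ take finitely many values, so $\sum_j|\omega_j|\le B$ for some $B\ge1$. Put $p=\varepsilon^2/(24B^2)$. Choose $\zeta\in(0,1)$ so small that:

- $\Pr(\|G\|>1/\zeta)\le p$;
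- an $m\times m$ standard Gaussian matrix has a singular value below $\zeta$ with probability at most $p/(2^{d+1}(n+1))$.

Define
$$\kappa_1=\varepsilon,\qquad \mu_r=\frac{16B}{\zeta^2c_0\kappa_r\varepsilon},\qquad \kappa_{r+1}=\tfrac12\min\{\kappa_r,\zeta\mu_r^{-n}\}.$$
Draw $r$ uniformly from $\{1,\dots,\lceil s/p\rceil\}$, and put $\mu=\mu_r$ and $\kappa=c_0\kappa_r/2$. Use the matrix (1), replaced by zero if $\|G\|>1/\zeta$.

Among the $\kappa$-regular vectors $g'$ with $\|Ag'-y\|\le1$, the decoder selects one that minimizes $\tau(g')$ and returns $\Phi(g')$. It returns zero if there is none.

**Step 1: rounding $g$.** For $k=0,\dots,s$, let $\Delta_k$ be the least distance from $g$ to a member of $\mathcal F$ of dimension at most $k$. Set $\Delta_k=\infty$ if there is no such member. Then $\Delta_s=0$.

The intervals $(\kappa_{r+1},\kappa_r]$ are disjoint. With probability at least $1-p$, the selected interval therefore contains no $\Delta_k$. If it does contain one, set $g^\circ=g$ and count this as a failure.

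Otherwise, take the least $k$ with $\Delta_k\le\kappa_{r+1}$. Let $F$ attain $\Delta_k$, and let $g^\circ$ be the projection of $g$ onto $F$. If $E\in\mathcal E$ does not contain $F$, then $E\cap F$ has dimension less than $k$, so $\operatorname{dist}(g,E\cap F)>\kappa_r$. By (6),
$$\operatorname{dist}(g^\circ,E)\ge c_0(\kappa_r-\kappa_{r+1})\ge\kappa .$$
Thus $g^\circ$ is $\kappa$-regular. Also $\|A(g-g^\circ)\|\le\mu^n\kappa_{r+1}/\zeta\le1/2$, so $g^\circ$ is a candidate for the decoder. It depends only on $g$ and $r$, and it has the properties stated in the lemma.

**Step 2: separation of scales.** Fix $r$ and the pivots. For $|S|\le m-1$, consider the subspaces
$$P_j(\mathbb R^S+\mathbb Rg^\circ)\quad(0\le j\le n),\qquad P_j(\mathbb R^S+\ker P_{j+1})\quad(0\le j<n). \tag{7}$$
Each has dimension at most $m$, because $P_j\ker P_{j+1}=\mathbb Rq_{j+1}$. They do not depend on $G$. By a union bound, with probability at least $1-2p$ we have $\|G\|\le1/\zeta$, and $\|G\Lambda v\|\ge\zeta\|\Lambda v\|$ for all $v$ in all these subspaces.

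On this event, suppose that $\|h\|\le2$, $\|Ah\|\le2$, and $P_jh$ belongs to a subspace in (7) with index $j$. Then
$$\zeta\mu^{j+1}\|P_jh\|\le\|AP_jh\|\le\|Ah\|+\|A(I-P_j)h\|\le4\mu^j/\zeta .$$
Consequently,
$$\|P_jh\|\le\frac4{\zeta^2\mu}\le\min\Big\{\frac\kappa2,\frac{\varepsilon}{4B}\Big\}. \tag{8}$$

**Step 3: correctness.** Let $g'$ be the decoder's choice. Put $j=\tau(g')\le\tau(g^\circ)$ and $h=g^\circ-g'$, so that $\|h\|\le2$ and $\|Ah\|\le2$. Choose $E=\ker P_j+\mathbb R^S$ containing $g'$, with $|S|\le m-1$.

The vector $P_jh$ belongs to a subspace of the first kind in (7). Hence $\operatorname{dist}(g^\circ,E)\le\|P_jh\|<\kappa$. Regularity gives $g^\circ\in E$, and so $\tau(g^\circ)=j$.

Now $h\in E$. If $j\ge1$, the vector $P_{j-1}h$ belongs to a subspace of the second kind, so (8) holds for it too. By regularity, $g^\circ$ and $g'$ then belong to the same members of $\mathcal E$ among those that contain $\ker P_{j-1}$. This gives $\pi_{j-1}(g^\circ)=\pi_{j-1}(g')$.

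The two vectors therefore receive the same weights, and (8) yields $\|\Phi(g')-\Phi(g^\circ)\|\le\varepsilon/4$. The failure probability is at most $3p$, and the error never exceeds $2B$. The mean squared error is at most $\varepsilon^2/16+12pB^2\le\varepsilon^2$. ∎

### B.3 Proof of Theorem 1

Since $A$ is bounded, a small enough $\delta$ gives $\|y-A\nabla f_t(x_t)\|\le1/2$. Every point of $\mathcal K'$ is the center of a ball of fixed positive radius, within the affine hull of $\mathcal K$, that lies in $\mathcal K$. A small $\delta$ therefore also makes all samples feasible when $V=\operatorname{span}(\mathcal K-\mathcal K)$.

By (3) and Lemma 2, conditionally on the past,
$$\|\mathbb E\hat g_t-P_0\nabla f_t(x_t)\|\le2\varepsilon,\qquad \mathbb E\|\hat g_t\|^2\le(\gamma+\varepsilon)^2 .$$
For $x\in\mathcal K'$, we have $\|x_1-x\|\le1$, $\|x_t-x\|\le2$, and $x_t-x\in V$. Nonexpansiveness of the projection gives
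$$\langle\hat g_t,x_t-x\rangle\le\frac{\|x_t-x\|^2-\|x_{t+1}-x\|^2}{2\eta}+\frac\eta2\|\hat g_t\|^2 .$$
Summing and using convexity, the expected regret against $x$ is at most $(\gamma+\varepsilon)\sqrt T+4\varepsilon T$. Passing from $\mathcal K'$ to $\mathcal K$ adds at most $2\varepsilon T$. With $\varepsilon=1/(7\sqrt T)$, the total is at most $(\gamma+1)\sqrt T$. ∎

### B.4 Additional lemmas for the proofs of Theorems 2 and 3

From now on, $m=s-1$.

#### B.4.1 Reduction to linear measurements

We take $\mathcal K=\{Mu:\|u\|\le1\}$, where $M\in\mathbb R^{d\times n}$, $\|M\|\le1$ and $n\ge m$. The costs are $f_t(x)=\langle g_t,x\rangle+o_t$, where $g_t$ is random, $s$-sparse and of norm at most one. The offsets $o_t$ are independent and uniform on $[-Z,Z]$.

Given $g_t$ and the past, the first answer of round $t$ is within total variation distance $1/Z$ of a uniform variable on $[-Z,Z]$. Replacing all first answers by independent uniform variables, while keeping the differences between answers, changes the expected regret by $O(T^2/Z)$. We choose $Z$ to make this negligible.

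The differences are $m$ adaptive linear measurements of $M^\top g_t$. We fix the controller's randomness, replace redundant measurements by new ones, and apply Gram–Schmidt. It then suffices to treat controllers that observe
$$y_j=\langle a_j,z\rangle,\qquad j=1,\dots,m,$$
in each round. Here $z$ is a fixed multiple of $M^\top g_t$, the $a_j\in\mathbb R^n$ are orthonormal, and $a_j$ is a function of the earlier answers.

#### B.4.2 Dictionaries

**Lemma 3.** *There is an absolute constant $C$ with the following property. Let $\beta\in(0,1/6]$, $N\ge Cn\beta^{-1}\ln(1/\beta)$ and $\rho^2\ge C\ln(eN/n)$. Then some matrix $W$ with rows $w_1,\dots,w_N\in\mathbb R^n$ satisfies, for every unit vector $a$:*

1. *For all $t\ge\beta$, at most $3tN$ indices have $|\langle a,w_i\rangle|\le t$.*
2. *Any $n$ of the numbers $\langle a,w_i\rangle^2$ sum to at most $\rho^2n$.*

*Proof.* Take independent standard Gaussian rows. We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). For a class with shatter function $\mathsf S$, it implies that with probability at least $3/4$, every set $Q$ in the class has empirical measure at most
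$$2\Pr(Q)+\frac{4(\ln\mathsf S(2N)+\ln16)}N .$$
Slabs are intersections of two half-spaces, so $\ln\mathsf S(2N)=O(n\ln(eN/n))$. The second term is then at most $\beta$. The slab $\{|\langle a,w\rangle|\le t\}$ has Gaussian measure at most $t$, which proves (1).

An $n\times n$ standard Gaussian matrix has norm above $2\sqrt n+v$ with probability at most $e^{-v^2/2}$ (Davidson and Szarek, 2001). A union bound over at most $(eN/n)^n$ sets of rows proves (2) with probability at least $3/4$. ∎

Property (2) implies, for $0<\lambda\le1$,
$$\|w_i\|^2\le\rho^2n,\qquad\|W\|^2\le2\rho^2N,\qquad\#\{i:\lambda|\langle a,w_i\rangle|>\rho\}\le\lambda^2n. \tag{9}$$

#### B.4.3 Masking

We will always have $\rho^2=O(\ln(1/\beta))$. Write $A\lesssim B$ if $A\le C_s\ln^{C_s}(1/\beta)\,B$, where $C_s$ depends only on $s$.

For $l=1,\dots,s$, *atom* $l$ is a pair $(b_l,c_l)$. The vector $b_l$ is a uniformly chosen row of a dictionary from Lemma 3, and $c_l$ is uniform on $[-1,1]$. All these variables are independent. Atoms $1,\dots,m$ are *decoys* and have scale $\lambda_l=1$. Atom $s$ has scale $\lambda_s=\lambda\le1$ and is used only for Theorem 3. For a set or sequence $X$ of atoms, let $\lambda_X$ be the product of their scales.

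For a sequence $\sigma=(l_1,\dots,l_j)$ of distinct atoms, put
$$D(\sigma)=\det\big(\langle a_i,b_{l_k}\rangle\big)_{i,k\le j},\qquad D(\varnothing)=1.$$
Let $\Omega(\sigma)=1/|D(\sigma)|$ if $|D(l_1,\dots,l_i)|\ge\beta|D(l_1,\dots,l_{i-1})|$ for all $i\le j$. Otherwise let $\Omega(\sigma)=0$. We use three terms:

- Atom $l$ is *large* at step $j$ if $\lambda_l|\langle a_j,b_l\rangle|>\rho$.
- Atom $l\in X$ is *flat in $X$* at step $j$ if $|D(\sigma,l)|<\beta|D(\sigma)|$ for some sequence $\sigma$ of $j-1$ distinct atoms of $X\setminus\{l\}$.
- The set $X$ is *$j$-tame* if none of its atoms is large, or flat in $X$, at any step up to $j$.

Subsets of tame sets are tame.

For the moment, fix the answers $y$, and hence the vectors $a_j$, and draw the $b_l$ from their prior. Expansion along the last column writes $D(\sigma,l)$ as $\langle v,b_l\rangle$, where $v$ does not depend on $b_l$. The coefficient of $a_j$ in $v$ is $D(\sigma)$, so $\|v\|\ge|D(\sigma)|$. Lemma 3 and (9) give
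$$\Pr(l\text{ is large or flat at some step}\mid\text{the other atoms})\lesssim\beta. \tag{10}$$

A nonnegative variable $Y$ with $\Pr(Y\le t)\le3t$ for $t\ge\beta$ satisfies $\mathbb E[1/Y;\,Y\ge\beta]\le1+3\ln(1/\beta)$. Apply this to the successive ratios of determinants, integrating from the last atom to the first. This gives
$$\mathbb E\,\Omega(\sigma)\lesssim1,\qquad\mathbb E[\Omega(\sigma)\mid b_{l_1}]\lesssim1/\beta. \tag{11}$$

The next lemma transfers these bounds to adaptive measurements.

**Lemma 4.** *Suppose the controller measures $z=z_0+\sum_{l\in X}\lambda_lc_lb_l$, with $z_0$ fixed. Define $y(v)$ recursively by $y_i=v_i+\langle a_i,z_0\rangle$, and let $Q_j=[-s\rho,s\rho]^j$. Let $\sigma$ be a sequence of $j\le m$ distinct atoms of $X$, let $b=(b_l)_{l\in X}$, and let $\varphi\ge0$ be measurable.*

*(a) Given $b$, the law of $y_{\le j}$ restricted to $\{D(\sigma)\ne0\}$ has density at most $1/(\lambda_\sigma|D(\sigma)|)$.*

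*(b) If $E$ is the event that $\Omega(\sigma)>0$ and no atom of $X$ is large up to step $j$, then*
$$\mathbb E[\varphi(b,y_{\le j});E]\le\lambda_\sigma^{-1}\int_{Q_j}\mathbb E_b\big[\varphi(b,y(v))\,\Omega(\sigma)\big]\,dv .$$

*(c) If $j\ge1$ and $E'$ is the event that $X$ is $(j-1)$-tame but not $j$-tame, then*
$$\mathbb E[\varphi(y_{<j});E']\lesssim\frac\beta{\lambda_X}\int_{Q_{j-1}}\varphi(y(v))\,dv .$$

*Proof.* (a) Condition also on the coefficients outside $\sigma$. Suppose first that the remaining $j$ coefficients are standard Gaussian. Given $y_{<i}$, the answer $y_i$ is then Gaussian. Its standard deviation is the distance from row $i$ of the matrix $(\lambda_l\langle a_i,b_l\rangle)_{i\le j,\,l\in\sigma}$ to the span of the earlier rows. These distances multiply to $\lambda_\sigma|D(\sigma)|$, so the density is at most $(2\pi)^{-j/2}/(\lambda_\sigma|D(\sigma)|)$. The uniform density on $[-1,1]$ is at most $\sqrt{2\pi}$ times the Gaussian density, which proves (a).

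(b) The map $v\mapsto y(v)$ shifts each coordinate by a function of the earlier ones, so it preserves Lebesgue measure. On $E$ we have $v\in Q_j$. Now apply (a).

(c) On $E'$, some atom $l$ is large or flat at step $j$. If it is flat, let $\sigma'$ be a sequence witnessing this. Otherwise, let $\sigma'$ be any sequence of $j-1$ distinct atoms of $X\setminus\{l\}$. Tameness gives $\Omega(\sigma')>0$. For each possible pair $(l,\sigma')$, apply (b) at step $j-1$. Integrate first over $b_l$ using (10), and then over the atoms of $\sigma'$ using (11). The number of pairs depends only on $s$. ∎

### B.5 Proof of Theorem 2

If $s=1$, the reduced controller receives no measurements. A single random sign on $\mathcal K=[-1,1]$ then proves the claim. Assume that $s\ge2$.

**Construction.** We choose $\beta$ first and $n$ last. Take $W$ from Lemma 3, with $N/n$ and $\rho$ depending only on $\beta$. Put $\Gamma=\rho\sqrt{2N}$ and
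$$M=\frac1{\sqrt2}\begin{pmatrix}I_n\\ W/\Gamma\end{pmatrix},\qquad g_t=\frac1{\sqrt2}\Big(e_I+\frac1m\sum_{l=1}^mc_le_{n+J_l}\Big).$$
The index $I$ is uniform on $\{1,\dots,n\}$ and is drawn once. The decoys $(b_l,c_l)=(w_{J_l},c_l)$ are drawn afresh in each round. Then $\|M\|\le1$, and $g_t$ is $s$-sparse with $\|g_t\|\le1$. The controller measures
$$z=2m\Gamma M^\top g_t=m\Gamma e_I+\sum_{l=1}^mc_lb_l .$$

**The decoys stay tame.** Let $\mathcal T$ be the event that the decoys are $m$-tame in every round. Condition on $I$ and the previous rounds, and apply Lemma 4(c) with $\varphi=1$. This gives $\Pr(\mathcal T^c)\lesssim T\beta$, uniformly in $n$. Fix $\beta$ so that $\Pr(\mathcal T^c)\le1/16$.

Number all the answers consecutively as $y_1,\dots,y_{mT}$. On $\mathcal T$, the decoys contribute at most $m\rho$ in absolute value to each answer. Applying Lemma 4(a) round by round shows that, given $I$, the law of $y_{\le j}$ restricted to $\mathcal T$ has density at most $\beta^{-j}$.

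**The index $I$ stays hidden.** Consider thresholds $r_j>m\rho$. Every fixed unit vector $a$ satisfies $\mathbb E\langle a,e_I\rangle^2=1/n$. The density bound and Chebyshev's inequality therefore give
$$\Pr\big(\mathcal T,\ |y_i|\le r_i\text{ for all }i<j,\ |y_j|>r_j\big)\le\Big(\prod_{i<j}\frac{2r_i}\beta\Big)\frac{m^2\Gamma^2}{n(r_j-m\rho)^2}.$$
The ratio $\Gamma^2/n$ does not depend on $n$. We can thus choose $r_1,\dots,r_{mT}$ successively, independently of $n$, so that each right side is at most $1/(16mT)$.

For any guess $\hat I$ based on all the answers, the density bound now gives
$$\Pr(\hat I=I)\le\frac1{16}+\frac1{16}+\frac1n\prod_{i\le mT}\frac{2r_i}\beta .$$
Choose $n$ so large that this is at most $1/4$.

**Regret.** Let $p\in\mathbb R^n$ be the posterior distribution of $I$ given all the answers. Then $\mathbb E\|p\|^2\le\mathbb E\max_ip_i\le1/4$. Writing $x_t=Mu_t$, we obtain
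$$\mathbb E\langle u_t,e_I\rangle=\mathbb E\langle u_t,p\rangle\ge-1/2 .$$
The decoys of round $t$ have mean zero and are independent of $(u_t,I)$. Ignoring offsets, the controller's expected cost per round is therefore at least $-1/4$. The point $-Me_I$ has expected cost $-1/2$. The regret in the reduced game is at least $T/4$, and a large $Z$ gives at least $T/5$ in the original game. ∎

### B.6 Proof of Theorem 3

**Construction.** Let $d$ be large in terms of $s$, and set
$$\lambda=d^{-2/45},\quad\beta=\lambda^5,\quad n=\lceil\lambda^{-15}\rceil,\quad N=\lceil Cn\beta^{-1}\ln(1/\beta)\rceil,\quad N'=\lceil N/\lambda^2\rceil .$$
Take dictionaries $W$ and $W'$ of sizes $N$ and $N'$ from Lemma 3, with the common value $\rho^2=C\ln(eN'/n)$. Since $N+N'\lesssim\lambda^{-22}$, we have $N+N'\le d$. Put $\Gamma=3\rho\sqrt N\lesssim\lambda^{-10}$ and
$$M=\frac1\Gamma\begin{pmatrix}W\\ \lambda W'\\0\end{pmatrix}\in\mathbb R^{d\times n}.$$
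By (9), $\|M\|\le1$.

The decoys are $b_l=w_{J_l}$, and atom $s$, the *signal*, is $b_s=w'_{J_s}$. The gradient and the measured vector are
$$g=\frac1s\Big(\sum_{l<s}c_le_{J_l}+c_se_{N+J_s}\Big),\qquad z=s\Gamma M^\top g=\sum_{l=1}^s\lambda_lc_lb_l .$$

Let $\Sigma=\mathbb E\,b_sb_s^\top$. Lemma 3(1) with $t=1/6$ gives $\Sigma\succeq I_n/72$. Define $\psi=c_s\Sigma^{-1}b_s$, so that $\|\psi\|\le72\rho\sqrt n$. Steps 1 and 2 show that, for every one-round strategy,
$$\mathbb E\big\|\mathbb E[\psi\mid y]\big\|^2\lesssim\lambda^{-6}. \tag{12}$$

**Step 1: two atoms rarely fail.** Let $X_0=\{1,\dots,s\}$. Let $\mathcal G$ be the event that the signal is never large and that $X_0\setminus\{l\}$ is $m$-tame for some $l$. We claim that
$$\Pr(\mathcal G^c)\lesssim\lambda^9. \tag{13}$$

Suppose first that no set $X_0\setminus\{l\}$ is $m$-tame. Let $l^*$ be an atom that is large or flat at the first step at which $X_0$ ceases to be tame. Let $j$ be the first step at which $X=X_0\setminus\{l^*\}$ ceases to be tame. The failure of $l^*$ occurs no later than step $j$. We take a union bound over $l^*$ and $j$, and distinguish two cases.

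*Case 1: $l^*$ is not large before step $j$.* Then no atom of $X_0$ is large before step $j$. Choose $l\in X$ and a sequence $\sigma'$ in $X\setminus\{l\}$ as in the proof of Lemma 4(c). Apply Lemma 4(b) to $X_0$ and $\sigma'$, with $z_0=0$.

For fixed $y$, neither $\Omega(\sigma')$ nor the failure of $l$ in $X$ depends on $b_{l^*}$. We may therefore integrate over $b_{l^*}$, then over $b_l$, and then over the atoms of $\sigma'$. By (10) and (11), this case has probability $\lesssim\beta^2/\lambda$.

*Case 2: $l^*$ is large before step $j$.* Condition on atom $l^*$, and let $z_0$ be its contribution to $z$. Apply Lemma 4(c) to $X$, with $\varphi$ the indicator that $l^*$ is large before step $j$. The probability of this case is
$$\lesssim\frac\beta\lambda\ \mathbb E_{l^*}\!\int_{Q_{j-1}}\varphi(y(v))\,dv .$$
Split the integral according to the first step $i$ at which $l^*$ is large. Before that step, $|\langle a_k,z_0\rangle|\le\rho$, so $y_{<i}\in[-(s+1)\rho,(s+1)\rho]^{i-1}$. Change variables from $v_{<i}$ to $y_{<i}$, which preserves measure. For each fixed $y_{<i}$, the prior probability that $l^*$ is large at step $i$ is $\lesssim\beta$. Both boxes have volume $\lesssim1$, so this case also has probability $\lesssim\beta^2/\lambda$.

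It remains to consider the event that some $X_0\setminus\{l\}$ is $m$-tame but the signal is large. The tame set must then be the set of decoys. Let $j$ be the first step at which the signal is large. Apply Lemma 4(b) to $X_0$ and a sequence of $j-1$ decoys. By (9), for fixed $y$ the signal is large at step $j$ with probability at most $\lambda^2n/N'\le\lambda^4\beta$. By (11), the event has probability $\lesssim\lambda^4\beta$.

Since $\beta^2/\lambda=\lambda^4\beta=\lambda^9$, this proves (13).

**Step 2: the posterior mean is small.** Partition $\mathcal G$ into events $\mathcal G_1,\dots,\mathcal G_s$ such that $X_0\setminus\{l\}$ is $m$-tame on $\mathcal G_l$. Let $\mathcal H_l$ be the $\sigma$-field generated by $y$ and atom $l$ if $l<s$, and by $y$ alone if $l=s$. For every $\mathcal H_l$-measurable guess $\hat J$,
$$\Pr(J_s=\hat J,\ \mathcal G_l)\lesssim\frac1{\lambda\beta N'}. \tag{14}$$
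To see this for $l<s$, condition on atom $l$ and apply Lemma 4(b) to $X_0\setminus\{l\}$, ordered with the signal first. For $l=s$, apply it to $X_0$ and the sequence of decoys. In either case, for fixed $y$, the event $J_s=\hat J$ has prior probability $1/N'$. By (11), the conditional mean of $\Omega$ given $J_s$ is $\lesssim1/\beta$. This proves (14).

Put $p_i=\mathbb E[c_s\mathbf 1\{J_s=i\}\mathbf 1_{\mathcal G_l}\mid\mathcal H_l]$. Since $\|p\|_1\le1$, we have $\|p\|^2\le\|p\|_\infty$. Apply (14) with $\hat J$ maximizing $|p_i|$, and use Jensen's inequality:
$$\mathbb E\big\|\mathbb E[\psi\mathbf 1_{\mathcal G_l}\mid y]\big\|^2\le72^2\|W'\|^2\,\mathbb E\|p\|_\infty\lesssim\frac1{\lambda\beta}=\lambda^{-6}.$$
On the complement of $\mathcal G$, (13) gives
$$\mathbb E\big\|\mathbb E[\psi\mathbf 1_{\mathcal G^c}\mid y]\big\|^2\lesssim n\lambda^9\lesssim\lambda^{-6}.$$
Minkowski's inequality now proves (12). Let $\mathcal I$ be a bound on its left side that is valid for all strategies and satisfies $\lambda^{-6}\le\mathcal I\lesssim\lambda^{-6}$.

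**Step 3: regret.** Put $\alpha=\sqrt{n/(16T\mathcal I)}$, and draw $\theta$ uniformly from $\{\pm\alpha\}^n$. For $T\ge d^2$,
$$|\langle\theta,\psi\rangle|\le72\rho\alpha n\lesssim\lambda^{-39/2}/d=\lambda^3,$$
so $|\langle\theta,\psi\rangle|\le1/2$ for large $d$. In each round, draw the atoms afresh with density $1+\langle\theta,\psi\rangle$ relative to their previous law. Since $\mathbb Ec_s^2=1/3$,
$$\mathbb E_\theta M^\top g=\frac{\lambda\theta}{3s\Gamma}.$$

Given the history, the answers of one round have likelihood ratio $1+\langle\theta,\nu(y)\rangle$, where $\nu=\mathbb E[\psi\mid y]$ is computed under the untilted law. Let $\theta^i$ be $\theta$ with its $i$th sign reversed. Bounding KL divergence by $\chi^2$ divergence, the divergence in this round between $\theta$ and $\theta^i$ is at most
$$\mathbb E\frac{(2\alpha\nu_i)^2}{1+\langle\theta^i,\nu\rangle}\le8\alpha^2\,\mathbb E\nu_i^2 .$$
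By the chain rule, the divergences between the full transcripts sum over $i$ to at most $8\alpha^2T\mathcal I=n/2$. By Pinsker's and Jensen's inequalities, the corresponding total variation distances average at most $1/2$.

Write $x_t=Mu_t$. Pairing $\theta$ with $\theta^i$ shows that the expected number of indices with $\theta_iu_{t,i}\ge0$ is at least $n/4$. With $\bar\theta=\theta/\|\theta\|$,
$$1+\langle\bar\theta,u_t\rangle\ge\tfrac12\|u_t+\bar\theta\|^2\ge\frac{\#\{i:\theta_iu_{t,i}\ge0\}}{2n}.$$
The expected regret against the point $-M\bar\theta$ is therefore at least
$$\frac T8\cdot\frac{\lambda\alpha\sqrt n}{3s\Gamma}=\frac{\lambda n\sqrt T}{96s\Gamma\sqrt{\mathcal I}}\gtrsim\lambda^{1-15+10+3}\sqrt T=d^{2/45}\sqrt T .$$
For fixed $s$, the hidden factor is polylogarithmic in $d$. Since $2/45>1/23$, the theorem follows for all sufficiently large $d$. ∎
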